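# Between wavelets and Fourier: the cost of a temporal basis for parabolic preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the space-time Schur complement system of van Venetië and Westerdiep can be preconditioned by a change of basis in time, followed by independent spatial solves and one coarse solve. The problem is autonomous and symmetric, with piecewise linears in time and exact spatial inverses. On every time mesh we construct a basis with condition number at most $1+\epsilon$. For fixed $\epsilon$, its transform has linear cost on quasi-uniform and algebraically graded meshes.

For $n$ uniform steps and a stiff spatial operator, we prove two lower bounds. On $P$ processors, with the coarse block on one of them, the transform must exchange on the order of $P\epsilon^{-1}\log(\epsilon n/P)$ spatial vectors. If it is numerically stable and at most half of the unknowns are coarse, it needs on the order of $n\log(2/\epsilon)$ operations. The bounds hold once $\epsilon n/P$, respectively $\epsilon n$, exceeds a constant. For dyadic $n$ and $P$, our construction attains each of them.

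## 1 Introduction

A space-time discretization of a parabolic equation couples all time steps in one linear system. One way to solve it in parallel is to choose a basis in time for which the system is almost block-diagonal. The diagonal blocks are then independent spatial problems, and together they form a preconditioner.

Neumüller and Smears [NS19] use a sine basis for implicit Euler with $n$ quasi-uniform steps. Its transform takes $\mathcal O(n\log n)$ operations on spatial vectors. Building on [And16, SW21], van Venetië and Westerdiep [vVW21] use wavelets, which lowers this to $\mathcal O(n)$. Wavelets diagonalize only up to a constant: with exact spatial solves, the condition numbers reported in [vVW21, §5.1] lie between 6.1 and 8.8. We ask how close to one this number can be brought, and at what cost.

**Cost of a transform.** Besides arithmetic we count communication, which the analysis in [vVW21] treats as free. For Fourier transforms in time it is a known practical concern [GW18, HHB+24].

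Lower bounds on arithmetic require a restricted model. Ailon [Ail16] proved that an in-place Fourier circuit needs $\Omega(R^{-1}n\log n)$ gates when all its intermediate maps have condition number at most $R$. That result concerns one given matrix. Here the matrix may be chosen freely, and we only know that it yields a good preconditioner. We are not aware of earlier lower bounds for this problem.

**Our contribution.** We consider the system of [vVW21] for piecewise linears in time and exact spatial inverses. We allow any basis and any positive definite blocks, including one coarse block that couples several basis functions.

On every time mesh we reach condition number $1+\epsilon$. For fixed $\epsilon$ and quasi-uniform or algebraically graded meshes, the transform retains the linear serial and logarithmic parallel cost of wavelets, and the coarse block involves $\mathcal O(\log n)$ functions (Theorem 3).

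For uniform dyadic meshes and $\epsilon\le1$, under the stiffness condition (6), we determine the best possible cost up to constants (Theorems 5 and 6):

- the communication is $P\epsilon^{-1}\log(\epsilon n/P)$, provided $\epsilon n/P$ is large enough and the coarse block is kept on one processor;
- the serial cost of a stable transform is $n\log(2/\epsilon)$, provided $\epsilon n$ is large enough and at most half of the functions are coarse.

Thus accuracy is cheap in arithmetic and expensive in communication. As $\epsilon$ decreases, both quantities move from those of a wavelet transform to those of a Fourier transform.

The construction is a variant of Cuppen's divide-and-conquer eigensolver [Cup81]. Relaxing its deflation step to obtain approximate eigenpairs goes back at least to [GWMG03], and grouping the spectrum into bins is the device of the Weyl–von Neumann theorem. We deflate with relative tolerances, chosen so that all merging steps together have linear cost. A different use of time slabs, based on static condensation, appears in [CMS].

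**Organization of this paper.** §2 defines the preconditioners and their cost. §3 gives the construction. §4 proves the matching bounds on uniform meshes, and §5 concludes.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $L_2$-norm of a function. We set $[\mathbf X,\mathbf Y]:=\mathbf{XY}-\mathbf{YX}$, and $\kappa(\cdot)$ is the ratio of the extreme eigenvalues. The constants in $\lesssim$, $\eqsim$ and $\mathcal O$ are absolute, unless stated otherwise.

## 2 Block-diagonal preconditioners for the parabolic problem

### 2.1 The Schur complement system

Let $0=t_0<\dots<t_n=1$ with $n\ge2$, and put $\tau_i:=t_i-t_{i-1}$ and $N:=n+1$. Let $X_t$ be the continuous piecewise linears on this mesh, with nodal mass and stiffness matrices $\mathbf M_t$ and $\mathbf A_t$. Let $\mathbf M_x$ and $\mathbf A_x$ be symmetric positive definite spatial mass and stiffness matrices. The extreme eigenvalues of $\mathbf M_x^{-1}\mathbf A_x$ are $\lambda_{\min}$ and $\lambda_{\max}$.

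Take the exact inverse $\mathbf K_x=\mathbf A_x^{-1}$ in the system matrix of [vVW21, §4]. After integration by parts in time, it reads

$$
\mathbf S=\mathbf A_t\otimes\mathbf M_x\mathbf A_x^{-1}\mathbf M_x+\mathbf M_t\otimes\mathbf A_x+\mathbf e_n\mathbf e_n^\top\otimes\mathbf M_x. \tag{1}
$$

We study preconditioners of the form

$$
\mathbf K=(\mathbf W\otimes\mathbf{Id})\,\mathbf D^{-1}(\mathbf W^\top\otimes\mathbf{Id}). \tag{2}
$$

The columns of $\mathbf W\in\mathbb R^{N\times N}$ are the nodal values of a basis $\{\sigma_j\}$ of $X_t$. Some $r\ge0$ of these functions are called *coarse*. The matrix $\mathbf D$ is symmetric positive definite and block-diagonal, with one joint block for the coarse functions and one spatial block for each other function. The preconditioner of [vVW21] has this form with $r=0$. We use the coarse block only to absorb the last term of (1).

### 2.2 The cost of a transform

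A *circuit* for $\mathbf W$ is a directed acyclic graph with $N$ inputs and $N$ outputs, the latter without outgoing edges. Every vertex other than an input has one or two incoming edges. It forms the linear combination of their values with precomputed coefficients $\alpha_e$. When the circuit is applied to $\mathbf W\otimes\mathbf{Id}$, each value is a spatial vector. The *serial cost* is the number of edges, and the *parallel cost* is the depth.

A relative error $\delta$ on the edge $e$ changes $\mathbf W$ by $\delta\mathbf G_e$, where $\mathbf G_e:=\alpha_e\,\partial\mathbf W/\partial\alpha_e$. For $R\ge1$, we call the circuit *$R$-stable* when

$$
\|\mathbf G_e\mathbf W^{-1}\|\le R\quad\text{for every edge } e. \tag{3}
$$

This says that a single relative error is amplified at most $R$ times in the output. There is no restriction on memory or on the size of the coefficients.

To define communication, let $n=Pm$ with $P\ge2$. Processor $p$ holds the outputs $(p-1)m,\dots,pm-1$, and the last one also holds output $n$. All other vertices may be placed freely, except that the coarse inputs share a processor. The *communication cost* is the total number of values sent between processors.

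## 3 Almost diagonalizing efficiently on general meshes

A *slab* $J$ is an interval between two mesh points. We write $|J|$ for its length and $\tau_J$ for its smallest step.

### 3.1 Splitting on a single slab

**Lemma 1.** *Let $U$ be a subspace of $X_t|_J$ and $0<\eta\le1$. There is an $L_2(J)$-orthogonal splitting $U=Z\oplus Z^\perp$ such that the functions in $Z^\perp$ vanish at both ends of $J$, and*

$$
\dim Z\lesssim\eta^{-1}\log(2+\eta|J|/\tau_J).
$$

*Moreover, there are an orthonormal basis $\{\sigma_j\}$ of $Z^\perp$ and numbers $\theta_j>0$ such that every $u=z+\sum_jc_j\sigma_j$ with $z\in Z$ satisfies*

$$
e^{-\eta}\Big(\|z'\|^2+\sum_j\theta_jc_j^2\Big)\le\|u'\|^2\le e^{\eta}\Big(\|z'\|^2+\sum_j\theta_jc_j^2\Big).
$$

*Proof.* Let $\mu_0\le\mu_1\le\cdots$ be the eigenvalues of $\|u'\|^2$ relative to $\|u\|^2$ on $U$. The min-max principle and the inverse inequality give

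$$
(l\pi/|J|)^2\le\mu_l\le12/\tau_J^2.
$$

Put $\theta_*:=(\eta|J|)^{-2}$. The eigenfunctions with $\mu_l<\theta_*$ span a space $E_*$ of dimension at most $1+1/\eta$. For $i\ge0$, let the *bin* $E_i$ be spanned by those with $\theta_*e^{i\eta}\le\mu_l<\theta_*e^{(i+1)\eta}$. There are $\mathcal O(\eta^{-1}\log(2+\eta|J|/\tau_J))$ nontrivial bins.

Let $Z_i$ be the orthogonal complement of $E_i\cap H^1_0(J)$ in $E_i$, so that $\dim Z_i\le2$. Set $Z:=E_*\oplus\bigoplus_iZ_i$. In each $E_i\cap H_0^1(J)$ choose any orthonormal basis, and give its members the value $\theta_j:=\theta_*e^{i\eta}$.

For $u=u_*+\sum_iu_i$, decomposed along $E_*$ and the bins, define

$$
\tilde a(u):=\|u_*'\|^2+\sum_i\theta_*e^{i\eta}\|u_i\|^2.
$$

Then $\tilde a(u)\le\|u'\|^2\le e^\eta\tilde a(u)$, and $\tilde a(u)=\tilde a(z)+\sum_j\theta_jc_j^2$. Applying the former to both $u$ and $z$ proves the claim. ∎

### 3.2 Construction of the basis

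A *schedule* consists of successively coarser partitions $\mathcal P_1,\dots,\mathcal P_K=\{[0,1]\}$ into slabs, with tolerances $\eta_1,\dots,\eta_K\in(0,1]$. Let $\mathcal P_0$ be the mesh itself, and for $J\in\mathcal P_0$ let $Z_{0,J}$ be the linear functions on $J$.

For $k\ge1$ and $J\in\mathcal P_k$, let $U_{k,J}$ consist of the continuous functions on $J$ whose restriction to each child $J'\in\mathcal P_{k-1}$ lies in $Z_{k-1,J'}$. Lemma 1 with tolerance $\eta_k$ splits this space as $Z_{k,J}\oplus Z_{k,J}^\perp$.

Our basis consists of the bases of all $Z_{k,J}^\perp$, extended by zero, together with the coarse functions. These are orthonormal eigenfunctions $\sigma_j$ of $\|u'\|^2$ on $Z_{K,[0,1]}$, with eigenvalues $\theta_j$. Define

$$
\mathbf D:=\operatorname{blockdiag}\big[\mathbf A_x+\theta_j\mathbf M_x\mathbf A_x^{-1}\mathbf M_x\big]_j+\mathbf g\mathbf g^\top\otimes\mathbf M_x,\qquad \mathbf g:=[\sigma_j(1)]_j. \tag{4}
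$$

Only coarse functions can be nonzero at $t=1$, so $\mathbf D$ has the required block pattern.

**Lemma 2.** *These functions form an $L_2$-orthonormal basis of $X_t$. If $\sum_k\eta_k\le\epsilon/4$ and $\epsilon\le1$, then $\kappa(\mathbf{KS})\le1+\epsilon$.*

*Proof.* Let $V_k$ be the continuous functions whose restriction to each $J\in\mathcal P_k$ lies in $Z_{k,J}$, so $V_0=X_t$. Since the functions in $Z_{k,J}^\perp$ vanish at the ends of $J$, we have the orthogonal splitting

$$
V_{k-1}=V_k\oplus\bigoplus_{J\in\mathcal P_k}Z_{k,J}^\perp.
$$

Hence $\mathbf W^\top\mathbf M_t\mathbf W=\mathbf{Id}$. Summing the estimate of Lemma 1 over $J$ and iterating over $k$ gives

$$
e^{-\epsilon/4}\operatorname{diag}[\theta_j]\le\mathbf W^\top\mathbf A_t\mathbf W\le e^{\epsilon/4}\operatorname{diag}[\theta_j].
$$

The other two terms of (1) are reproduced exactly by (4). So $\kappa(\mathbf{KS})\le e^{\epsilon/2}\le1+\epsilon$. ∎

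### 3.3 Applying the transform

Let $\Lambda\ge1$ be the least number such that, for every $s$, any $s$ consecutive steps differ by at most a factor $s^\Lambda$. It is bounded for quasi-uniform meshes, and for $t_i=(i/n)^\beta$ with fixed $\beta\ge1$. On any mesh, $\Lambda\le\max\{1,\log_2(\tau_{\max}/\tau_{\min})\}$.

**Theorem 3.** *Let $0<\epsilon\le1$. On every mesh there is a basis, independent of $\mathbf A_x$ and $\mathbf M_x$, for which (4) gives $\kappa(\mathbf{KS})\le1+\epsilon$ with $r\lesssim\epsilon^{-1}\log(2+\epsilon/\tau_{\min})$. The matrices $\mathbf W$ and $\mathbf W^\top$ can be applied*

- *at serial cost $\mathcal O(n\log^2(2\Lambda/\epsilon))$ and, for fixed $\epsilon$ and $\Lambda$, parallel cost $\mathcal O(\log n)$;*
- *at serial cost $\mathcal O(n\log(2/\epsilon))$ and parallel cost $\mathcal O(\log n)$, uniformly in $\epsilon$, when the mesh is uniform and $n$ is a power of two.*

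*In the second case, the circuit for $\mathbf W$ is $\mathcal O(1)$-stable.*

*Proof.* Let $n_1$ be the least power of two that is at least $(16/\epsilon)^8\Lambda^{16}$. Let $n_{k+1}$ be the least one that is at least $n_k^{3/2}$, and stop at the first $K$ with $n_K\ge n$. The slabs of $\mathcal P_k$ have $n_k$ steps, except that the last may be shorter. Take

$$
\eta_k:=n_k^{-1/8}\quad(k<K),\qquad\eta_K:=\epsilon/16.
$$

The numbers $n_k^{-1/8}$ start at or below $\epsilon/16$ and decrease by at least a factor four. So $\sum_k\eta_k\le\epsilon/12+\epsilon/16$, and Lemmas 1 and 2 give the bounds on $r$ and $\kappa$.

We apply $\mathbf W$ from stage $K$ down to stage 1, representing a function in $V_k$ by its coordinates in orthonormal bases of the spaces $Z_{k,J}$.

**The merging stages.** For $1\le k<K$, Lemma 1 gives

$$
b_k:=\max_J\dim Z_{k,J}\lesssim\Lambda n_k^{1/8}\log n_k. \tag{5}
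$$

A slab $J\in\mathcal P_{k+1}$ has at most $2n_k^{1/2}$ children. Restricting a function in $U_{k+1,J}$ to them is an isometry in our coordinates, and we apply it as a dense matrix. Since $\#\mathcal P_k\le2n/n_k$ and $\Lambda^2\le n_k^{1/8}$, the whole stage costs at most a multiple of

$$
(n/n_k)\,n_k^{1/2}\,b_k^2\lesssim n\,n_k^{-1/8}\log^2n_k.
$$

The sum over $k$ is $\mathcal O(n)$. The depth of stage $k+1$ is $\mathcal O(\log n_k)$, and these depths sum to $\mathcal O(\log n)$.

**The first stage.** On a slab of $s\le\min\{n_1,n\}$ steps, we first pass to eigenfunction coordinates. In a bin of dimension $d$, choose the bases in Lemma 1 from a QR factorization of a matrix whose at most two columns span $Z_i$. The change of coordinates then consists of $\mathcal O(d)$ Givens rotations, arranged in depth $\mathcal O(\log 2d)$. It remains to apply the eigenvector matrix of the slab.

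On a uniform mesh, the eigenfunctions have nodal values $\cos(\pi il/s)$ and squared norms $\eqsim s/n$. So, up to the factor $\sqrt n$, we apply a bounded diagonal scaling, pad with zeros, apply a normalized radix-2 FFT of length $2s$, and select real parts. This has serial cost $\mathcal O(s\log2s)$ and depth $\mathcal O(\log2s)$.

On a general mesh we follow [DHR97]. The nodal values of the eigenfunction with eigenvalue $\mu$, scaled to $v_0=1$, satisfy

$$
\beta_{i+1}(\mu)v_{i+1}=a_i(\mu)v_i-\beta_i(\mu)v_{i-1}.
$$

Here $a_i$ is affine, $\beta_0=0$, and $\beta_i(\mu)=1/\tau_i+\mu\tau_i/6>0$ for $i\ge1$. Hence $\beta_1\cdots\beta_s\sum_iy_iv_i$ is a polynomial in $\mu$ of degree at most $s$, with coefficients linear in $\mathbf y$. Recursive halving of the sum, with FFT multiplication by precomputed transfer matrices, yields these coefficients in $\mathcal O(s\log^22s)$ operations. Evaluating the polynomial at all $s+1$ eigenvalues has the same cost [BCS97]. Up to a diagonal scaling this applies the transposed eigenvector matrix, and the reversed circuit applies the matrix itself.

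As $\log n_1\eqsim\log(2\Lambda/\epsilon)$, the cost bounds follow. Transposing each factor gives them for $\mathbf W^\top$.

**Stability.** In the uniform case, we have written $n^{-1/2}\mathbf W$ as a product of contractions and one bounded diagonal matrix. Evaluate each factor row by row. Apart from the final multiplication by $\sqrt n$, every edge then carries a linear form of norm $\mathcal O(1)$ in the inputs, and a unit change on it alters $n^{-1/2}$ times the output by $\mathcal O(1)$. So $\|\mathbf G_e\|\lesssim\sqrt n$ for all edges. From $\mathbf W^\top\mathbf M_t\mathbf W=\mathbf{Id}$ we get $\|\mathbf W^{-1}\|\le n^{-1/2}$, which proves (3). ∎

*Remark 4.* The inverse of a spatial block in (4) is $\operatorname{Re}(\mathbf A_x+\mathrm i\sqrt{\theta_j}\,\mathbf M_x)^{-1}$. The trace inequality

$$
v(1)^2\le\coth\lambda\,\big(\lambda^{-1}\|v'\|^2+\lambda\|v\|^2\big)
$$

shows that dropping $\mathbf g\mathbf g^\top\otimes\mathbf M_x$ costs a factor of at most $1+\coth\lambda_{\min}$. One can therefore solve the coarse block iteratively, or omit the coupling and take $r=0$.

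Using real blocks $\mathbf K_j\mathbf A_x\mathbf K_j$ as in [vVW21], with $\mathbf K_j=(\mathbf A_x+\sqrt{\theta_j}\,\mathbf M_x)^{-1}$, costs at most another factor two. For the heat equation on the unit square, a change of basis and shifts alone thus gives $\kappa\le4.01(1+\epsilon)$.

## 4 A concrete setting: uniform time steps

Let all steps equal $\tau=1/n$. Fix $\lambda_*$ and $\bar\kappa$, on which the constants in the lower bounds may depend. Assume that

$$
\lambda_{\min}\le\lambda_*,\qquad\tau\lambda_{\max}\ge3. \tag{6}
$$

For finite elements of mesh size $h$, the second condition asks that $\tau$ exceed a multiple of $h^2$. This is the usual regime for implicit methods.

**Theorem 5.** *There is a constant $C_0=C_0(\lambda_*,\bar\kappa)$ with the following property. Assume (6), and let a preconditioner (2) satisfy $\kappa(\mathbf{KS})\le1+\epsilon\le\bar\kappa$.*

- *(a) If $\epsilon n/P\ge C_0$, every circuit for $\mathbf W$, distributed as in §2.2, has communication cost $\gtrsim P\epsilon^{-1}\log(\epsilon n/P)$.*
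- *(b) If $\epsilon n\ge C_0$ and $r\le N/2$, every $R$-stable circuit for $\mathbf W$ has serial cost $\gtrsim R^{-1}n\log(2+1/\epsilon)$.*

Part (a) assumes neither stability nor a bound on the arithmetic. We prove the theorem in §§4.1–4.3, after showing that it is sharp.

**Theorem 6.** *Let $n$ and $P$ be powers of two and $0<\epsilon\le1$. For $C_0$ large enough, each bound of Theorem 5 is attained up to a constant throughout its range, with $R\lesssim1$ in (b). When $n/P\ge(16/\epsilon)^8$, one circuit of depth $\mathcal O(\log n)$ attains both.*

*Proof.* For (b) use Theorem 3, where $r/n\lesssim\log(2+\epsilon n)/(\epsilon n)$ is small.

For (a), put $m=n/P$. Take two stages, with slabs of $m$ and of $n$ steps, and both tolerances equal to $\epsilon/16$. Assign each slab, with the basis functions it produces, to the processor holding its left end. The only messages are the coordinates in the $P$ spaces $Z_{1,J}$. Each has dimension $\lesssim\epsilon^{-1}\log(\epsilon m)$ by Lemma 1.

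If $m\ge(16/\epsilon)^8$, start from the schedule of Theorem 3 instead. Replace the first $n_k\ge m$ by $m$, give that stage tolerance $\epsilon/16$, and continue the recursion from $m$. The tolerances sum to at most $\epsilon/12+\epsilon/12+\epsilon/16<\epsilon/4$. Estimate (5) remains valid, and so do the bounds on cost and stability. Earlier stages need no communication. The later ones add at most

$$
\sum_{k<K:\ n_k\ge m^{3/2}}(n/n_k)\,b_k\lesssim n\,m^{-21/16}\log m\lesssim P
$$

messages. ∎

### 4.1 Reduction to two tridiagonal matrices

Taking $C_0$ large, we may assume that $n\ge\lambda_*$, and in (a) that $m=n/P$ is large. Put $\mathbf S(\lambda):=\lambda^{-1}\mathbf A_t+\lambda\mathbf M_t+\mathbf e_n\mathbf e_n^\top$, and

$$
\nu:=\tau\lambda_{\min}\le1,\qquad\mathbf S_-:=\nu\,\mathbf S(\lambda_{\min}),\qquad\mathbf S_+:=(\tau\lambda_{\max})^{-1}\mathbf S(\lambda_{\max}).
$$

Write $(\nabla\mathbf v)_i:=v_i-v_{i-1}$ and $(\Delta\mathbf v)_i:=2v_i-v_{i-1}-v_{i+1}$. By (6),

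$$
\tfrac16\mathbf{Id}\le\mathbf S_+\le2\,\mathbf{Id},\qquad|\nabla\mathbf v|^2\le\mathbf v^\top\mathbf S_-\mathbf v\le6|\mathbf v|^2.
$$

In rows $1,\dots,n-1$ we have $\tau\mathbf A_t=\Delta$ and $\mathbf M_t/\tau=1-\Delta/6$. So for $x\ge0$, in these rows,

$$
\mathbf S_--x\mathbf S_+=\alpha(x)\Delta+\nu^2-x,\qquad\alpha(x):=1-\tfrac{\nu^2}6+\big(\tfrac16-(\tau\lambda_{\max})^{-2}\big)x\ge\tfrac56. \tag{7}
$$

**Lemma 7.** *There is an invertible $\mathbf T$, diagonal apart from the coarse block, such that $\mathbf V:=\mathbf{WT}$ satisfies*

$$
\mathbf V^\top\mathbf S_+\mathbf V=\mathbf{Id}+\mathbf E_+,\qquad\mathbf V^\top\mathbf S_-\mathbf V=\Theta^{1/2}(\mathbf{Id}+\mathbf E_-)\Theta^{1/2}, \tag{8}
$$

*with $0\le\mathbf E_\pm\le\epsilon\,\mathbf{Id}$ and $\Theta=\operatorname{diag}[\theta_j]>0$. Moreover, $\|\mathbf V\|,\|\mathbf V^{-1}\|,\|\Theta\|\lesssim1$.*

*Proof.* Scale $\mathbf D$ so that $\mathbf D\le(\mathbf W^\top\otimes\mathbf{Id})\mathbf S(\mathbf W\otimes\mathbf{Id})\le(1+\epsilon)\mathbf D$. Test this with $\mathbf c\otimes\boldsymbol\phi$, where $\boldsymbol\phi$ is a spatial eigenvector for $\lambda_{\min}$ or $\lambda_{\max}$. We obtain positive definite $\mathbf D_\pm$, diagonal apart from the coarse block, with

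$$
\mathbf D_\pm\le\mathbf W^\top\mathbf S_\pm\mathbf W\le(1+\epsilon)\mathbf D_\pm.
$$

Choose $\mathbf T$ blockwise so that $\mathbf T^\top\mathbf D_+\mathbf T=\mathbf{Id}$ and $\Theta:=\mathbf T^\top\mathbf D_-\mathbf T$ is diagonal. This gives (8), and the norm bounds follow from those on $\mathbf S_\pm$. ∎

### 4.2 Communication

Fix a processor. Let $\chi$ and $\chi'$ be the coordinate projections onto its outputs and its inputs. It must receive at least $\operatorname{rank}\chi\mathbf W(\mathbf{Id}-\chi')$ values, and send at least $\operatorname{rank}(\mathbf{Id}-\chi)\mathbf W\chi'$. The coarse inputs share a processor, so $\mathbf T$ commutes with $\chi'$. The number of messages involving this processor is therefore at least the rank of

$$
\mathbf Y:=\chi\mathbf V-\mathbf V\chi'=\big(\chi\mathbf W(\mathbf{Id}-\chi')-(\mathbf{Id}-\chi)\mathbf W\chi'\big)\mathbf T.
$$

We show that each of many frequency windows contributes a fixed amount to $\mathbf Y$. For an interval $\mathcal I$, let $\Pi_{\mathcal I}$ project onto the coordinates $j$ with $\theta_j\in\mathcal I$.

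**Lemma 8.** *If $\epsilon m\ge C_0$, there are $\gtrsim\epsilon^{-1}\log(\epsilon m)$ disjoint intervals $\mathcal I$ with $\|\mathbf Y\Pi_{\mathcal I}\|\gtrsim1$.*

*Proof.* Let $k$ and $k+1$ be adjacent nodes, exactly one of which belongs to our processor. Fix a smooth function $\rho$, supported in $(-2,2)$ and equal to one on $[-1,1]$. In each case below, $B$ is a large constant. Hidden constants do not depend on $B$ until it has been fixed.

**Small $\epsilon$.** Suppose that $\epsilon\le1/(4B^2)$. Take

$$
(48+2\lambda_*^2)(\epsilon m)^{-2}\le x\le\tfrac12,\qquad\gamma:=B\epsilon,\qquad z:=x(1+\mathrm i\gamma),\qquad\mathbf H:=\mathbf S_--z\mathbf S_+.
$$

The matrix $\mathbf H$ is symmetric, and it is invertible because its imaginary part is definite. We first show that $\mathbf H^{-1}$ couples the two sides of the cut strongly.

Define $\xi\in(0,1)$ by $2-2\cos\xi=(x-\nu^2)/\alpha(x)$. Since $x\ge2\nu^2$, we have $x/3\le\xi^2\lesssim x$. So $\ell:=1/(\gamma\xi)$ lies in $[1,m/4]$. Consider the wave packets

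$$
u_i:=\rho\big(\tfrac{i-k}\ell\big)\cos(\xi(i-k)),\qquad\tilde u_i:=\rho\big(\tfrac{i-k}\ell\big)\sin(\xi(i-k)).
$$

They vanish near the ends of the mesh and meet no other processor boundary. Without the cutoff, both are annihilated by the stencil (7). Hence

$$
|\mathbf{Hu}|+|\mathbf H\tilde{\mathbf u}|\lesssim\sqrt\ell\,(\xi/\ell+\ell^{-2}+\gamma x)\lesssim\sqrt\ell\,\gamma\xi^2.
$$

On the other hand,

$$
\big|(\mathbf H\tilde{\mathbf u})^\top[\chi,\mathbf H^{-1}]\,\mathbf{Hu}\big|=\big|\tilde{\mathbf u}^\top[\mathbf H,\chi]\,\mathbf u\big|=|H_{k,k+1}|\sin\xi\ge\tfrac56\sin\xi.
$$

Together these give, with $c>0$ independent of $B$,

$$
\gamma x\,\|[\chi,\mathbf H^{-1}]\|\ge c. \tag{9}
$$

Next we approximate $\mathbf H^{-1}$ in the given basis. For $\theta\ge0$ we have $|\theta-z|\ge\max\{\gamma x,|\theta-x|\}$, and so $\theta+|z|\le4|\theta-z|/\gamma$. With $\mathbf N:=|\Theta-z|^{-1/2}$, (8) shows that

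$$
\mathbf N\mathbf V^\top\mathbf H\mathbf V\mathbf N=\mathbf N(\Theta-z)\mathbf N+\mathbf E,\qquad\|\mathbf E\|\le8\epsilon/\gamma=8/B.
$$

The first term on the right is unitary, and $\|\mathbf N\|^2\le1/(\gamma x)$. For $B\ge16$, a Neumann series therefore gives

$$
\gamma x\,\big\|\mathbf H^{-1}-\mathbf V(\Theta-z)^{-1}\mathbf V^\top\big\|\lesssim1/B.
$$

Let $\mathcal I:=[(1-B^2\epsilon)x,(1+B^2\epsilon)x]$. The entries of $\gamma x(\Theta-z)^{-1}$ have modulus at most one, and at most $1/B$ when $\theta_j\notin\mathcal I$. So $\mathbf Q:=\gamma x(\Theta-z)^{-1}\Pi_{\mathcal I}$ satisfies $\|\gamma x\mathbf H^{-1}-\mathbf{VQV}^\top\|\lesssim1/B$. For a sufficiently large fixed $B$, (9) now yields

$$
c/2\le\|[\chi,\mathbf{VQV}^\top]\|=\|\mathbf{YQV}^\top-\mathbf{VQY}^\top\|\lesssim\|\mathbf Y\Pi_{\mathcal I}\|.
$$

Let $x$ run through a geometric sequence of ratio $e^{3B^2\epsilon}$. The intervals are then disjoint, and there are $\gtrsim\epsilon^{-1}\log(\epsilon m)$ of them.

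**The remaining $\epsilon$.** Now $\epsilon\eqsim1$, and we need $\gtrsim\log m$ intervals. We choose a new constant $B\ge4$. For a group $G$ of at least $m$ consecutive nodes and $i\in G$, comparison with the smallest entry on $G$ gives

$$
v_i^2\le|\mathbf v|_G\big(|\mathbf v|_G/m+2|\nabla\mathbf v|\big), \tag{10}
$$

where $|\mathbf v|_G$ is the norm of the restriction to $G$.

Take $B/m\le\xi\le1/B$ and $\mathcal I:=[\xi^2/B^2,B^2\xi^2]$. Put $u_i:=\sqrt\xi\,\rho(\xi(i-k))$ and $\mathbf c:=\mathbf V^{-1}\mathbf u$. By (8) and $\nu\lesssim\xi$,

$$
|\mathbf c|\lesssim1,\qquad\sum_j\theta_jc_j^2\le\mathbf u^\top\mathbf S_-\mathbf u\lesssim\xi^2.
$$

Let $\mathbf c'$ arise from $\mathbf c$ by setting some entries to zero, and put $\mathbf v:=\mathbf{Vc}'$. Then $|\mathbf v|\lesssim|\mathbf c'|\lesssim1$ and $|\nabla\mathbf v|^2\lesssim\sum_j\theta_j(c'_j)^2\lesssim\xi^2$.

Keeping the entries with $\theta_j$ below $\mathcal I$ gives $|\nabla\mathbf v|\lesssim\xi/B$. Keeping those above $\mathcal I$ gives $|\mathbf v|\lesssim1/B$. In both cases $v_k^2\lesssim\xi/B$ by (10), whereas $u_k=\sqrt\xi$.

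For large $B$, one of the choices $\mathbf c'=\chi'\Pi_{\mathcal I}\mathbf c$ and $\mathbf c'=(\mathbf{Id}-\chi')\Pi_{\mathcal I}\mathbf c$ therefore has $|v_k|\ge\sqrt\xi/4$. Since $|\nabla\mathbf v|\lesssim\xi\le\sqrt{\xi/B}$, it also has $|v_{k+1}|\ge\sqrt\xi/8$. Applying (10) to the two processors at the cut shows that $|\chi\mathbf v|\gtrsim1$ and $|(\mathbf{Id}-\chi)\mathbf v|\gtrsim1$. Up to sign, one of these two vectors is $\mathbf{Yc}'$. So $\|\mathbf Y\Pi_{\mathcal I}\|\gtrsim1$, and a geometric sequence of $\xi$ with ratio $2B^2$ gives the required intervals. ∎

*Proof of Theorem 5(a).* Since $\|\mathbf Y\|\lesssim1$, Lemma 8 gives

$$
\operatorname{rank}\mathbf Y\gtrsim\|\mathbf Y\|_F^2\ge\sum_{\mathcal I}\|\mathbf Y\Pi_{\mathcal I}\|^2\gtrsim\epsilon^{-1}\log(\epsilon m).
$$

Summing over the processors counts every message twice. ∎

*Remark 9.* There are two consequences for wavelets, under (6). First, a uniformly local wavelet transform sends $\mathcal O(1)$ values per processor on each of its $\log_2m$ finest levels, and $\mathcal O(P)$ values on all other levels together. Its communication is thus of optimal order among bases with bounded condition number.

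Second, every interval in Lemma 8 contains some $\theta_j$. If $r=0$ and the blocks depend only on the wavelet level, as in [vVW21], the $\theta_j$ take only $\mathcal O(\log n)$ values. So for large $n$, no choice of dyadic wavelet brings the condition number below a fixed constant greater than one.

### 4.3 Serial complexity

We first show that the basis functions must be spread out. Put $d_i:=\max\{1,\min\{i,n-i\}\}$.

**Lemma 10.** *For all $i$ and $j$, it holds that $|V_{ij}|\lesssim(\epsilon+1/d_i)^{1/5}$.*

*Proof.* For $i\in\{0,n\}$ this follows from $\|\mathbf V\|\lesssim1$. Otherwise, let $\mathbf v$ be column $j$ of $\mathbf V$. Lemma 7 gives $|(\mathbf S_--\theta_j\mathbf S_+)\mathbf v|\lesssim\epsilon$.

Multiply $\mathbf v$ by the tent function of height one and half-width $d_i$ centred at $i$, and extend by zero to a sequence $\mathbf u$ on $\mathbb Z$. By (7),

$$
|\mathbf u|\lesssim1,\qquad|(\alpha(\theta_j)\Delta+\nu^2-\theta_j)\mathbf u|\lesssim\eta:=\epsilon+1/d_i.
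$$

The symbol $\alpha(\theta_j)(2-2\cos\xi)+\nu^2-\theta_j$ has modulus at most $s$ on a subset of $[-\pi,\pi]$ of measure $\lesssim\sqrt s$. Apply Cauchy–Schwarz to the Fourier inversion formula on this set and on its complement. This gives $|v_i|=|u_i|\lesssim s^{1/4}+\eta/s$. Take $s=\eta^{4/5}$. ∎

We now route one signed flow to each output of the circuit. Its sources are the quasi-probabilities of [Ail16], and its conservation law is a form of Tellegen's theorem for signal-flow graphs [Fet71]. Bounding circuit size by the distance that flows must travel is familiar from [AFKL19].

*Proof of Theorem 5(b).* The cost is at least $N$, so we may assume that $\epsilon$ is small. Let $\Pi$ project onto the non-coarse coordinates, and put $\mathbf F_e:=\mathbf G_e\Pi\mathbf W^{-1}$. Since $\mathbf W\Pi\mathbf W^{-1}=\mathbf V\Pi\mathbf V^{-1}$ is bounded, (3) gives $\|\mathbf F_e\|\lesssim R$.

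**Conservation.** Entry $(i,j)$ of $\mathbf G_e$ is the sum, over all paths from input $j$ through $e$ to output $i$, of the products of their coefficients. Thus $\mathbf G_e$ has rank at most one, and edges leaving the same vertex share their right factor. It also follows that the $\mathbf F_e$ have

- equal incoming and outgoing sums at every internal vertex;
- outgoing sum $\mathbf V\mathbf e_j\mathbf e_j^\top\Pi\mathbf V^{-1}$ at input $j$;
- incoming sum $\mathbf e_i\mathbf e_i^\top\mathbf V\Pi\mathbf V^{-1}$ at output $i$.

In particular, the outgoing sum at every vertex has norm $\lesssim R$.

**Bounding the degree.** Replace the $d>2$ outgoing edges of a vertex by a balanced binary tree with $d$ leaves. Each tree edge carries the sum of the $\mathbf F_e$ below it, which again has rank at most one.

Order the leaves at random. For a tree edge with $s$ leaves below it, expanding the square gives

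$$
\mathbb E\,\Big\|\sum_{e\text{ below}}\mathbf F_e\Big\|_F^2\le s\max_e\|\mathbf F_e\|_F^2+\Big\|\sum_{\text{all }d\text{ edges}}\mathbf F_e\Big\|_F^2\lesssim sR^2.
$$

The sum of $\sqrt s$ over the tree is $\mathcal O(d)$. So for some ordering, the norms on the tree sum to $\mathcal O(Rd)$.

Doing this at every such vertex gives a graph of degree at most four with the same conservation laws. If $C^s$ is the serial cost of the original circuit, then on the new graph

$$
\sum_e\sum_i|(\mathbf F_e)_{ii}|\le\sum_e\|\mathbf F_e\|\lesssim R\,C^s. \tag{11}
$$

The first inequality is Cauchy–Schwarz for matrices of rank one.

**Length of the flows.** Fix $i$. The numbers $f_e:=(\mathbf F_e)_{ii}$ form a signed flow. Input $j$ supplies $x_{ij}:=V_{ij}(\Pi\mathbf V^{-1})_{ji}$. The only sink is output $i$, which absorbs $\varphi_i:=(\mathbf V\Pi\mathbf V^{-1})_{ii}$.

For $L\in\mathbb N$, let $\psi(w):=\max\{L-\operatorname{dist}(w),0\}$, where $\operatorname{dist}$ is the undirected distance to output $i$. This function changes by at most one along an edge, and it is nonzero on at most $4^L$ vertices. Summation by parts gives

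$$
\sum_e|f_e|\ge L\varphi_i-\sum_j\psi(\text{input }j)\,x_{ij}\ge L\big(\varphi_i-4^L\max_j|x_{ij}|\big).
$$

Now sum over $i$. We have $\sum_i\varphi_i=N-r\ge N/2$. Lemma 10 and $\epsilon n\ge1$ give $\sum_i\max_j|x_{ij}|\le CN\epsilon^{1/5}$. Take the largest $L$ with $4^LC\epsilon^{1/5}\le1/4$. Then (11) yields

$$
R\,C^s\gtrsim LN\gtrsim n\log(1/\epsilon).\qquad∎
$$

*Remark 11.* The preprint [OAI26] announces an exact Fourier transform of length $s$ in $\mathcal O(s(\log s)^{1-10^{-13}})$ operations with unrestricted coefficients. Inserted in the first stage of Theorem 3, it would beat $n\log(1/\epsilon)$ asymptotically. Granting that result, which we do not use elsewhere, some stability hypothesis is necessary in Theorem 5(b).

## 5 Conclusion

With exact spatial solves and a small coarse block, the condition number in [vVW21] can be lowered to any fixed $1+\epsilon$ while the transform keeps linear serial and logarithmic parallel cost. For uniform steps and a stiff problem, in the ranges of Theorems 5 and 6, the price is a factor of order $\log(2/\epsilon)$ in stable arithmetic and essentially $1/\epsilon$ in communication. No other basis is cheaper by more than a constant.

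The lower bounds concern the transform in (2). They do not cover redundant systems in time, or methods such as [CMS] that solve space-time problems on each slab. Our constants are not tuned, the set-up of the basis is not counted, and we report no numerical experiments. We leave open whether the dependence on $\Lambda$ in Theorem 3 can be removed.
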